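# Convergence times of single-site Gibbs sampling for a slowly switching hidden Markov chain: A limit to the duality principle

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider $n$ observations of a two-state hidden Markov chain with switching probability $n^{-\gamma}$, $0<\gamma<1$. The transition matrix is unknown, while the emission densities are known and have a likelihood ratio with moments of all orders. From the worst starting path with at most $n^{1-\gamma+o(1)}$ allocation errors, the single-site Gibbs sampler needs $n^{\min(2\gamma,1)+o(1)}$ sweeps for the hidden path and $n^{\min(2\gamma,(1+\gamma)/2)+o(1)}$ sweeps for the transition matrix. The duality principle thus loses a power of $n$ when $\gamma>1/3$.

*AMS Subject Classifications:* 62M05, 62F15, 60J22.

*Keywords:* Gibbs sampling; duality principle; mixing time; forward–backward sampling; random walk in a random environment.

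## 1. Introduction

Bayesian inference on a hidden Markov chain is usually carried out by simulating in turn the parameter $\theta$ and the missing path $z=(z_1,\dots,z_n)$. Robert, Celeux and Diebolt (1993) update the $z_i$'s one at a time, in order to avoid the forward–backward recursions. They obtain geometric convergence of $\theta^{(m)}$ from that of the finite chain $z^{(m)}$ through the *duality principle* of Diebolt and Robert (1994). If $D_\theta(m)$ and $D_z(m)$ are the total variation distances to the two marginal posteriors, this principle reads

$$D_\theta(m+1)\le D_z(m). \tag{1.1}$$

When $z$ is drawn in one block, as in Chib (1996), we also have $D_z(m)\le D_\theta(m)$, so that the two sequences converge together (see also Roberts and Rosenthal, 2001). With single-site updates $(\theta^{(m)})$ is not a Markov chain, and the argument for the second inequality fails. It is then natural to ask how much is lost in (1.1), and how far the resulting bounds can be improved.

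Single-site updates are known to perform poorly when the hidden chain is strongly dependent (see Scott, 2002, or the simulations in Fearnhead, 2011). For reversible samplers, Qin, Ju and Wang (2023) compare the spectral gap of a hybrid scheme with that of the exact one. Such comparisons deal with the Markov chain as a whole, however, and do not separate $\theta^{(m)}$ from $z^{(m)}$. We know of no earlier determination of the two convergence times.

In this paper we find both, up to factors $n^{o(1)}$, for two states, known emission densities and accurate starting paths. The data come from the model, with switching probability $\varepsilon=n^{-\gamma}$. (Kaddouri and Ndaoud (2026) study the statistical recovery of such slowly switching paths.) The two times have different exponents exactly when $\gamma>1/3$. Moreover, over a polynomial range of $m$, the worst-case bias of $\theta^{(m)}$ decreases only like $1/m$.

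The exponents have a simple interpretation. An interval whose likelihood ratio favours the wrong state by a factor $t$ keeps a wrong allocation for about $t$ sweeps, and there are about $n/t$ such intervals. The path must wait until these are exhausted, or until $t$ reaches the time $\varepsilon^{-2}$ needed to flip an isolated site. The parameter need only wait until $n/t$ falls below its own resolution, $\sqrt{n\varepsilon}$ switches.

The proofs view the switches of $z$ as random walks in a random environment, an idea used by Fisher, Le Doussal and Monthus (2001) for the random field Ising chain. We also borrow the path argument of Berger et al. (2005), block factorization of entropy (see Caputo and Parisi, 2021) and a commutation device from the detectability lemma (Anshu, Arad and Vidick, 2016).

## 2. Convergence times

Let $f_0\ne f_1$ be known densities with a common support, such that

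$$\int f_0^{\,u}f_1^{\,1-u}<\infty\quad\text{for every real } u. \tag{2.1}$$

This covers normal distributions with a common variance, Poisson distributions and positive distributions on a finite alphabet. The true path $x\in\{0,1\}^n$ starts at $x_1=1$ and switches with probability $\varepsilon=n^{-\gamma}$ at each step. Given $x$, the $y_i\sim f_{x_i}$ are independent. We put $s=n\varepsilon$.

The parameter is $\theta=(p,q)$, the probabilities of the transitions $0\to1$ and $1\to0$, with fixed independent beta priors. As in Robert et al. (1993), $z_1=1$. Let $N_{01}$ and $N_{10}$ count the two kinds of switches of $z$, let $N=N_{01}+N_{10}$, so that $N_{01}=\lfloor N/2\rfloor$, and let $n_0=\#\{i<n:z_i=0\}$. Given $z$, the components of $\theta$ are independent, with

$$p\sim\mathrm{Be}(\alpha_{01}+N_{01},\ \alpha_{00}+n_0-N_{01}),\qquad q\sim\mathrm{Be}(\alpha_{10}+N_{10},\ \alpha_{11}+n-1-n_0-N_{10}). \tag{2.2}$$

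Given $\theta$, the distribution of $z$ is

$$\mu(z)\propto a^{N_{01}}b^{N_{10}}e^{hn_0}\prod_i f_{z_i}(y_i),\qquad a=\frac p{1-p},\quad b=\frac q{1-q},\quad h=\log\frac{1-p}{1-q}. \tag{2.3}$$

Iteration $m$ draws $\theta^{(m)}$ from (2.2) given $z^{(m-1)}$. It then produces $z^{(m)}$ by a *sweep*, which updates $z_2,\dots,z_n$ in this order from their full conditionals under (2.3).

Let $d(z)=\#\{i:z_i\ne x_i\}$. We fix any sequence $1\le\omega_n=n^{o(1)}$ and consider the starting paths

$$\mathscr S=\{z: z_1=1,\ d(z)\le\omega_ns\}.$$

For $\omega_n=\log^6n$, the posterior probability of $\mathscr S$ tends to one, by (3.5) below. From now on, $D_z(m)$ and $D_\theta(m)$ denote the maxima of the two distances over $z^{(0)}\in\mathscr S$. Finally, let

$$\kappa_z=\min(2\gamma,1),\qquad\kappa_\theta=\min\Big(2\gamma,\frac{1+\gamma}2\Big).$$

**Theorem 1.** *Assume (2.1) and fix $0<\gamma<1$ and $\eta>0$. The following statements hold with probability tending to one as $n\to\infty$.*

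(i) *$D_z(m)\ge1-\eta$ for $1\le m\le n^{\kappa_z-\eta}$, and $D_z(m)\le\eta$ for $m\ge n^{\kappa_z+\eta}$.*

(ii) *$D_\theta(m)\ge1-\eta$ for $1\le m\le n^{\kappa_\theta-\eta}$, and $D_\theta(m)\le\eta$ for $m\ge n^{\kappa_\theta+\eta}$.*

(iii) *For any fixed $u\in(\gamma,\kappa_z)$ and $m=\lceil n^u\rceil$,*

$$\frac{n^{-\eta}}m\le\max_{z^{(0)}\in\mathscr S}\big|\mathbb E[p^{(m)}]-\mathbb E^\pi[p\mid y]\big|\le\frac{n^\eta}m .$$

(iv) *If the sweep is replaced by an exact draw from (2.3), both distances are at most $\eta$ for $m\ge\log n$.*

**Corollary 2.** *In this setting, if $\gamma>1/3$, the time needed to bring $D_z$ below $1/4$ exceeds the time needed for $D_\theta$ by a factor $n^{\min(3\gamma-1,\,1-\gamma)/2+o(1)}$, in probability. The exponent equals $1/4$ at $\gamma=1/2$.* □

Section 3 collects estimates on the posterior, and Section 4 deduces that about $\varepsilon^{-2}$ sweeps are enough. Section 5 treats shorter times and completes the proof.

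## 3. Posterior bounds

We write $A\lesssim B$ for $A\le n^{o(1)}B$, uniformly in the starting path and in $m$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, and $c,C$ denote positive constants. The marginal posterior of $z$ is $g$.

A site $i$ is *correct* if $z_i=x_i$ and *wrong* otherwise. The maximal constant intervals of $x$ are *segments*, separated by *change points*. Those of $z$ are *runs*, separated by *walls*. Put $r=\lceil\log^2n\rceil$ and, for intervals $I$ and $J$,

$$\ell_i=\log\frac{f_{1-x_i}(y_i)}{f_{x_i}(y_i)},\qquad\ell(J)=\sum_{i\in J}\ell_i,\qquad V(J)=e^{\ell(J)+|J|/r^2},\qquad\tau(I)=|I|+2\sum_{J\subset I}V(J).$$

Given $x$, the $\ell_i$'s are independent, with all exponential moments finite, $\mathbb Ee^{\ell_i}=1$ and $\mathbb Ee^{\ell_i/2}<1$. By Markov's inequality, with probability tending to one,

$$\max_i|\ell_i|=o(\log n),\qquad V(J)\le n^4e^{-c|J|}\ \text{ for all }J, \tag{3.1}$$

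$$\tau([1,n])\lesssim n,\qquad\sum_j\tau(C_j)\lesssim s,\qquad\tau([n-r^3,n])\lesssim1, \tag{3.2}$$

where $C_j$ is the set of sites within distance $r^3$ of the $j$th change point. For (3.2), we use the mean of $V(J)$ when $|J|<r$, and (3.1), which makes $V(J)$ negligible, when $|J|\ge r$.

Also with probability tending to one, $N(x)\sim s$, $x_2=1$, each state occupies at least $0.4n$ sites, and any $r^3$ consecutive sites contain at most $C$ change points. Markov's inequality along dyadic values of $l$ gives in addition

$$\#\{\text{segments shorter than }l\}\lesssim n\varepsilon^2l\quad\text{for all }l\ge1. \tag{3.3}$$

We fix data with these properties. For every $z$,

$$-2\,\#\{\text{wholly wrong segments}\}\le N(z)-N(x)\le2\,\#\{\text{wholly wrong runs}\}. \tag{3.4}$$

To see this, choose a correct site in each remaining segment, or run, and count the alternations along the chosen sites.

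**Lemma 3.** *On $\mathscr S$, $-\log g(z)\lesssim s$. For either sampler, started in $\mathscr S$ or from $g$, and for each $m$, outside an event of negligible probability,*

$$d(z^{(m)})\lesssim s,\qquad s/2\le N(z^{(m)})\lesssim s,\qquad\varepsilon\lesssim p^{(m+1)},q^{(m+1)}\lesssim\varepsilon .$$

Such values of $z$ and $\theta$ will be called *typical*.

**Proof.** Write $g(z)=\pi(z)L(z)/Z$, where $\pi(z)$ is the prior probability of $z$ and $\log L(z)$ is the sum of $\ell_i$ over the wrong sites. Since $\mathbb E[Z\mid x]=1$, we may assume $Z\le n$. Integrating over $p,q\in[1/n,2/n]$ gives $\pi(z)\ge n^{-C(N(z)+1)}$, and $N(z)\le N(x)+2d(z)$. The first claim follows, as does $Z\ge\pi(x)\ge e^{-Cs\log n}$.

Let $d_0=n\varepsilon^{1/3}$. The mean of $\#\{i:\ell_i>0\}$ is larger by $c\,d(z)$ when the data are generated from $z$ rather than from $x$. Hoeffding's inequality thus provides an event $A$ whose probability tends to one under $x$ and is at most $e^{-cd_0^2/n}$ under every $z$ with $d(z)\ge d_0$. The latter bound also applies to $\mathbb E[\mathbb I_A\sum_{d(z)\ge d_0}\pi(z)L(z)\mid x]$. As $d_0^2/n=s\varepsilon^{-1/3}$, we may assume $g(d\ge d_0)\le\exp(-cs\varepsilon^{-1/3})$.

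Suppose now that $d(z)<d_0$ and that the wrong sites form $j$ maximal intervals. The sum of $L(z)e^{d(z)/r^2}$ over these paths is at most $\tau([1,n])^j/j!$. Moreover, $|N(z)-2j|\le N(x)+1$. If $j\ge2N(x)+2$, maximizing the probability of $z$ over $\theta$ gives
$$\pi(z)\le(3N(z)/n)^{N(z)}\le(8j/n)^{3j/2}.$$
The product of the two bounds is at most $(n^{o(1)}\sqrt{j/n})^j\le1$. The smaller values of $j$ contribute at most $e^{Cs\log n}$. Hence

$$g(d\ge D)\le\exp(Cs\log n-D/r^2)+\exp(-cs\varepsilon^{-1/3}). \tag{3.5}$$

By invariance, the distribution of $z^{(m)}$ is bounded by $g/g(z^{(0)})$, which yields the upper bounds on $d$ and $N$. By (3.3) with $l=\varepsilon^{-1/2}$, a path with $d\lesssim s$ has $o(s)$ wholly wrong segments, so that $N\ge s/2$ by (3.4). The bounds on $p$ and $q$ follow from (2.2). □

We now regard $a,b,h$ in (2.3) as free parameters, *admissible* if $a,b\in[\varepsilon^{5/4},\varepsilon^{3/4}]$ and $|h|\le r^{-2}$. Let $\operatorname{Ent}f=\mu(f\log f)-\mu(f)\log\mu(f)$. A subscript $B$ on Ent or Var indicates conditioning on the sites outside $B$, and $\mathscr E(\phi)=\sum_i\mu(\operatorname{Var}_i\phi)$. For a positive distribution $\mu$ on a finite set,

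$$\operatorname{Ent}f\le\big(2+\log(1/\min\mu)\big)\operatorname{Var}\sqrt f \tag{3.6}$$

(Diaconis and Saloff-Coste, 1996, Appendix).

**Lemma 4.** *Uniformly over admissible parameters,*

(i) $\mu(|N-N(x)|)\lesssim1+nab+n\varepsilon^2$;

(ii) $\operatorname{Var}N\lesssim1+n\varepsilon^{3/2}$ *and* $\operatorname{Var}n_0\lesssim n$;

(iii) $\operatorname{Ent}f\lesssim(ab)^{-1}\mathscr E(\sqrt f)$ *for every* $f\ge0$.

**Proof.** (i) Let $J$ lie within a segment. Flipping $z$ on $J$ shows that $J$ is wholly wrong with probability at most $V(J)/ab$, which is negligible if $|J|\ge r$. It also shows that, if $n\notin J$, $J$ is a wholly wrong run with probability at most $abV(J)$. Both bounds remain valid conditionally on the sites outside any interval containing $J$. The claim follows from (3.2)–(3.4).

(ii) Choose a grid $1=i_0<\dots<i_k=n$, with gaps between $r^2$ and $4r^2$, whose interior points are at distance more than $2r$ from the change points. Each gap contains an interval $J$ of $r$ sites within a segment. Let $w_0,w_1$ be the weights of the two constant allocations of $J$. The $2\times2$ transfer matrix of $J$ has determinant $(1-ab)^rw_0w_1$, and its off-diagonal entries exceed $n^{-2}\max(w_0,w_1)$. Its cross ratio therefore lies between $1$ and $1+n^4V(J)$. Up to a negligible relative error in each entry, this matrix has rank one, and so has the transfer matrix of the whole gap.

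The distribution of the grid variables is thus within a factor 2 of a product distribution. Let $B_j=(i_{j-1},i_{j+1})$ for $1\le j<k$ and $B_k=(i_{k-1},n]$. Then

$$\operatorname{Ent}f\le5\sum_j\mu(\operatorname{Ent}_{B_j}f). \tag{3.7}$$

Indeed, $\operatorname{Ent}f$ is the sum of the entropy of $F=\mu(f\mid\text{grid})$ and of the mean conditional entropy given the grid. The second term is at most the sum in (3.7), since the gaps are conditionally independent. By tensorization and bounded perturbation (Holley and Stroock, 1987), the first is at most four times the sum of the one-site entropies of $F$. The $j$th of these is at most $\mu(\operatorname{Ent}_{B_j}f)$ by data processing, since resampling $B_j$ acts on the grid by resampling $z_{i_j}$.

Linearizing (3.7) gives the same inequality for variances, hence the bound for $n_0$. For $N$, apply (3.4) on $B_j$ and its two neighbouring sites, with $x$ replaced by $z$ at these two sites. Given the outside of $B_j$, the value of $N$ is then determined, unless $B_j$ contains a wholly wrong run or its intersection with a segment is wholly wrong. These intersections have at least $r$ sites, apart from those counted by (3.3) and those in the end blocks. The bounds in (i) give $\operatorname{Var}N\lesssim1+nab+n\varepsilon^2$.

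(iii) Condition on the outside of $B_j$, and join two configurations by changing their sites from left to right. Exchanging the tails of two configurations at a given bond is a bijection, which changes the product of their probabilities by a factor at most $1/ab$. The pairs whose path visits $\zeta$ at a given stage thus have total mass at most $\mu(\zeta)/ab$. Consequently, those which use the step $\zeta\to\zeta'$ have mass at most $\min(\mu(\zeta),\mu(\zeta'))/ab$. This step has weight $\mu(\zeta)\mu(\zeta')/(\mu(\zeta)+\mu(\zeta'))$ in $\mathscr E$, so the Cauchy–Schwarz inequality gives $\operatorname{Var}\phi\le2|B_j|(ab)^{-1}\mathscr E(\phi)$ on the block. We conclude by (3.6) and (3.7). □

Lemmas 3 and 4(i) imply

$$g(|N-N(x)|)\lesssim1+n\varepsilon^2. \tag{3.8}$$

## 4. Entropy decay

Let $H_m$ and $K_m$ be the Kullback–Leibler divergences of the distributions of $z^{(m)}$ and $\theta^{(m)}$ from their posteriors.

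**Lemma 5.** *Let $\mu$ be a nearest-neighbour Gibbs distribution on an interval, possibly with hard constraints, such that $\operatorname{Ent}f\le\Lambda\mathscr E(\sqrt f)$ for all $f\ge0$. Then a sweep multiplies the divergence from $\mu$ by at most $4\Lambda/(1+4\Lambda)$.*

**Proof.** Let $P_i$ be the update of site $i$, $\nu_i$ the distribution after this update, and $\nu=f\mu$ the final one. Let $\mathsf h$ be the $L^2(\mu)$ distance between square roots of densities. The divergence decreases by
$$\sum_i\mathrm{KL}(\nu_{i-1}\mid\nu_i)\ge\sum_i\mathsf h^2(\nu_{i-1},\nu_i).$$
Since $P_i$ commutes with $P_j$ for $j\ge i+2$, and $\nu_iP_i=\nu_i$, data processing gives

$$\mathsf h(\nu,\nu P_i)\le\mathsf h(\nu_{i+1},\nu_{i+1}P_i)\le2\mathsf h(\nu_i,\nu_{i+1}).$$

The left side vanishes at the last site. As $\mu(\operatorname{Var}_i\sqrt f)\le\mathsf h^2(\nu,\nu P_i)$, the final divergence is at most $4\Lambda$ times the decrease. □

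The next lemma strengthens the duality principle in our setting.

**Lemma 6.** *There is $\delta_n\to0$ such that $K_{m+1}\le\delta_n(1+H_m)$ for either sampler, all $m$ and all starting paths in $\mathscr S$.*

**Proof.** The family (2.3) is exponential, with statistic $T=(N_{01},N_{10},\varepsilon^{3/4}n_0)$ and parameter $\lambda=(\log a,\log b,\varepsilon^{-3/4}h)$. Put $v=sn^{-c_0}$, where $0<c_0<\min(\gamma/2,1-\gamma)$. By Lemma 4(ii), the covariance matrix of $T$ has norm at most $v$ on the admissible set. This set is convex in $\lambda$ and contains a ball of radius $c\log n$ around every typical value.

Let $\Psi(w)=\min(w^2/v,\,w\log n)$. For typical $\theta$, Chernoff's bound gives $\mu_\theta(\exp\{c\Psi(|T-\mu_\theta T|)\})\le C$. By the entropy inequality,

$$\nu\big(\Psi(|T-\mu_\theta T|)\big)\le C\big(1+\mathrm{KL}(\nu\mid\mu_\theta)\big)\quad\text{for every }\nu. \tag{4.1}$$

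Let $(z,\theta)=(z^{(m)},\theta^{(m+1)})$, let $(z',\theta')$ be an independent posterior draw, and put $\Delta=|T(z)-T(z')|$. Atypical values contribute negligibly to the expectations of $\Psi$ and of the beta divergences below, which are polynomially bounded. We therefore consider typical values only, for which $\Delta\lesssim s$. Write

$$T(z)-T(z')=[T(z)-\mu_\theta T]+[\mu_\theta T-\mu_{\theta'}T]+[\mu_{\theta'}T-T(z')].$$

The mean divergence of the distribution of $z$ given $\theta$ from $\mu_\theta$ is at most $H_m$. Thus (4.1) controls the first bracket, and likewise the third. The second has norm at most $v|\lambda-\lambda'|$. By (2.2), the mean of $|\lambda-\lambda'|^2$ given $z,z'$ is $\lesssim1/s+\Delta^2/s^2$. The conditional mean of $\Psi$ at the second bracket is therefore $\lesssim v/s+v\Delta^2/s^2$, and so at most $o(1)(1+\Psi(\Delta))$. Since $\Psi(w_1+w_2+w_3)\le9\sum\Psi(w_i)$, we obtain

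$$\mathbb E\Psi(\Delta)\le C(1+H_m).$$

The symmetrized divergence between $\mathrm{Be}(\alpha,\beta)$ and $\mathrm{Be}(\alpha',\beta')$ is

$$(\alpha-\alpha')(\mathbb E-\mathbb E')\log p+(\beta-\beta')(\mathbb E-\mathbb E')\log(1-p).$$

Here $cs\le\alpha,\alpha'\lesssim s$, and $\beta,\beta'$ are of order $n$. Put $w=|N(z)-N(z')|+\varepsilon|n_0(z)-n_0(z')|$, which is at most $3\Delta$. By the digamma formulae for these means, the first difference of means is both $O(w/s)$ and $o(\log n)$, and the second is $\lesssim w/n\lesssim\varepsilon$. Also, $|\beta-\beta'|\le\min(w/\varepsilon,\,2\varepsilon^{-3/4}\Delta)$. The same holds for $q$, so that

$$\mathrm{KL}\big(\pi(\cdot\mid y,z)\mid\pi(\cdot\mid y,z')\big)\le\min\big(n^{o(1)}w^2/s,\ o(\log n)\Delta\big)\le o(1)\Psi(\Delta). \tag{4.2}$$

By joint convexity, $K_{m+1}$ is at most the expectation of the left side. □

Given $\theta^{(m)}$, the mean divergence of the path before the sweep is $H_{m-1}-K_m$. For typical $\theta^{(m)}$, Lemmas 4(iii) and 5 multiply the divergence by at most $1-\chi$, with $\chi\gtrsim\varepsilon^2$. Atypical values contribute negligibly, because $\log(1/\min\mu_\theta)$ has a polynomially bounded second moment under (2.2). Taking $\delta_n\ge1/n$, we get

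$$H_m\le K_m+(1-\chi)(H_{m-1}-K_m)+\chi\delta_n\le(1-\chi/2)H_{m-1}+2\chi\delta_n.$$

Since $H_0\lesssim s$, it follows that

$$H_m\le ne^{-\chi m/2}+4\delta_n. \tag{4.3}$$

## 5. Wall motion

Fix $t=n^u$ with $0<u<2\gamma$, and consider a window of at most $n^2$ consecutive sweeps. Replacing atypical values of $\theta$ by $(\varepsilon,\varepsilon)$ changes the process in this window with negligible probability, so we assume that all values are typical. We use independent uniforms $U_{i,m}$, and make site $i$ correct when $U_{i,m}$ is below its conditional probability of being correct.

When the two neighbours of $i$ agree, the walls adjacent to $i$ disappear and $z_i$ copies its neighbours. The exception is a *birth*, of probability $\varepsilon^2n^{o(1)}$, in which $z_i$ takes the other value and two new walls are created. At site $n$, a birth creates one wall and has probability $\varepsilon n^{o(1)}$.

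When the neighbours of $i$ disagree, exactly one wall is adjacent to $i$, and the odds that $i$ is made wrong are $e^{\ell_i\pm h}$. Locate each wall at the next adjacent site due for an update. A wall then steps from $i$ to $i+1$, within the same sweep, or to $i-1$, where it waits for the next sweep. (A step onto the frozen site 1 leaves it at 2.)

We call a step *forward* if it makes $i$ correct. Within a segment, each wall has a fixed forward direction, and the odds of a backward step at $i$ are at most $V(\{i\})$. Walls do not pass each other, and their orientations ($0\to1$ or $1\to0$) alternate.

With probability $1-O(n^{-3})$, the following hold throughout the window, for some constant $k_0$.

(W1) No wall crosses $r$ consecutive sites of a segment backwards.

(W2) No wall stays for $r\tau(I)$ sweeps in an interval $I$ which contains either no change point, or a single one with orientation opposite to that of the wall.

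(W3) No $r^3$ consecutive sites of $[2,n-1]$ see more than $k_0$ births in $r^2t$ consecutive sweeps.

For (W1), the gambler's ruin formula bounds by $V(J)$ the probability of crossing $J$ backwards in one attempt. For (W3), we use a union bound and $t\varepsilon^2\le n^{-c}$.

For (W2), suppose first that the forward direction is to the right throughout $I$. Define $w_i=1+V(\{i\})(1+w_{i-1})$, starting from $0$ before $I$, and $F(i)=\sum_{j\in I,\,j\ge i}w_j$. Then $F\le\tau(I)$, and $F$ decreases by at least one on average at each step, even if a backward step from the first site leaves it unchanged. An opposite change point repels the wall on both sides. In this case we construct $F$ on each side and scale up one of the two functions so that they agree at the change point. In both cases the mean exit time is at most $\tau(I)$ steps, and every sweep contains a step. Repeated use of Markov's inequality gives (W2).

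We now cut each segment of length at least $20r^2$ into *blocks* of lengths between $r^2$ and $2r^2$. A shorter segment forms a single block. Let $B^+$ be the set of sites within $8r^2$ of the block $B$, and $\tau_B=\tau(B^+)$. By (3.2), $\sum_B\tau_B\lesssim n$.

The short segments and the first and last blocks of $[1,n]$ are declared *bad*. We also scan each segment from the left, adding up the $\tau_B$'s. Whenever the sum exceeds $t$, the current block is declared bad and the sum is reset. This leaves $\lesssim1+n/t$ bad blocks. The others are *good*, and a maximal sequence of consecutive good blocks within a segment is a *stretch*. On each stretch, $\sum\tau_B\le t$. A good block is *sealed* once it has contained $r^2/2$ consecutive correct sites.

**Lemma 7.** *Under (W1)–(W3), a sealed block $B$ always contains a correct site and is never crossed by a wall. Its neighbours in the same stretch are sealed within $Cr\tau_B$ sweeps.*

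**Proof.** Follow the intersection $R$ of $B$ with the run containing the initial correct sites, keeping the longer part whenever a birth splits it. The forward directions of the walls bounding this run point away from $R$. By (W1), each end of $R$ therefore recedes by at most $2r$ between two births in $B$. A birth at worst halves $R$. By (W3), $|R|\ge cr^2$ for $r^2t$ sweeps, and no wall can pass $R$ during this time.

Let $I$ be the union of $B$ and its neighbours in the stretch. One of the first $k_0+1$ periods of $\lceil r\tau_B\rceil$ sweeps has no birth in $I$. At its end, by (W2), every wall in $I$ has entered from outside. If the wall bounding our run on the right is in $I$, it has thus entered from the right, moving backwards. By (W1), it is within $2r$ of the right end. The same holds on the left. Every block of $I$ then contains $r^2/2$ consecutive correct sites, and the argument starts again. □

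**Lemma 8.** *Fix $\eta>0$. Uniformly over $m\ge tn^\eta$ and over starting paths in $\mathscr S$,*

(i) $\mathbb E|N(z^{(m)})-N(x)|\lesssim1+n/t$;

(ii) *if $1<u<2\gamma$, the distance between the distribution of $z^{(m)}$ and $g$ tends to zero.*

**Proof.** (i) We may take $\eta$ small and work in the last $\lceil tn^\eta\rceil$ sweeps. Call a stretch *long* if it has at least $l=1/(t\varepsilon^2)$ sites, and *short* otherwise. Note that $l\ge n^c$. A short stretch either touches a bad block or is a whole segment. By (3.3), there are $\lesssim1+n/t$ of them.

We first show that long stretches become sealed. Given $x$, the $\tau(B)$'s are independent, with means $O(r^4)$. We may therefore assume that any $r$ consecutive blocks include one with $\tau(B)\le r^5$.

On such a block, run an auxiliary process for $r^7$ sweeps with the same uniforms. It starts wholly wrong and treats the outside of $B$ as wrong. It makes a site correct with probability $\sigma_0$, $\sigma_1$ or $\sigma_2$, according to the number of correct neighbours, where

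$$\sigma_0=\varepsilon^2n^{-o(1)}\ \le\ \sigma_1=\frac1{1+V(\{i\})}\ \le\ \sigma_2=1-\varepsilon^2n^{o(1)}$$

are lower bounds for the corresponding probabilities in the sampler. By induction, its correct sites are correct in $z$.

With probability at least $\sigma_0$, the midpoint of $B$ is made correct in the first sweep. Any other birth during the period has probability $\lesssim\varepsilon^2$. In the absence of births, the two walls move independently until one returns to the midpoint. By the gambler's ruin formula, each reaches its end of $B$ before returning with probability at least $1/\tau(B)$. The estimates behind (W1) and (W2) then show that $B$ is sealed with probability $\gtrsim\varepsilon^2$.

These trials are independent across blocks and periods, and a long stretch offers $\gtrsim l$ trials per period. Outside a negligible event, one succeeds within $tn^{o(1)}$ sweeps. By Lemma 7, the whole stretch is sealed $Crt$ sweeps later. In particular, only $\lesssim1+n/t$ segments can be wholly wrong at time $m$, and (3.4) bounds the negative part of $N(z^{(m)})-N(x)$.

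For the positive part, consider first a short stretch $I$, for which $\tau(I)\lesssim t$. By (W2), each wall in $I$ at time $m$ was born in $I$, or entered it, during the last $r\tau(I)$ sweeps. The expected number of these births is $\lesssim l\varepsilon^2t=1$. By (W1), the walls which entered from the left and are more than $2r$ from the ends all have the same orientation. So do those which entered from the right, and they lie to the right of the former. Two walls of the same group are thus separated by a newly born wall. Hence $I$ contains $\lesssim1$ walls on average.

Call $B$ *regular* if all blocks meeting $B^+$ belong to long stretches. By the above, the other blocks contain altogether $\lesssim1+n/t$ walls on average. For regular $B$, the interval $B^+$ contains at most one change point. A wall in $B$ is *proper* if there is such a change point and the wall has its orientation. All other walls are *improper*.

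Since the neighbours of a regular block $B$ are sealed, a wall now in $B$ has remained in $B^+$ since the sealing or since its birth. If it is improper, (W2) implies that it was born during the last $r\tau_B$ sweeps. The expected number of such walls is $\lesssim\varepsilon^2\sum_B\tau_B\lesssim n/t$. Finally, two proper walls attached to the same change point are separated by an improper one. Therefore $N(z^{(m)})-N(x)$ is at most twice the number of improper walls, which proves (i).

(ii) By (3.2) and (3.3), only the first and last blocks are now bad, and every stretch is long. Since no wall enters from outside $[1,n]$, the argument for regular blocks applies to all blocks.

Let $m_j=n^{o(1)}\tau(C_j)\ge r\tau(C_j)$, with a factor to be chosen below. We exclude births in any $B^+$ during the last $r\tau_B$ sweeps, and in any $C_j$ during the last $2m_j$ sweeps. We also exclude, in the latter regions, the uniforms for which a wall step could change if $h$ were replaced by $0$. Since $|h|\lesssim\varepsilon$, (3.2) shows that the excluded event has probability $\lesssim n\varepsilon^2+\varepsilon+\varepsilon s$. This tends to zero, because $\gamma>1/2$.

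At time $m$, all walls are then proper. Let $Q_j$ consist of two blocks on each side of the $j$th change point. Throughout the last $m_j$ sweeps, $Q_j$ contains exactly one wall, located in the two central blocks. It follows the Gibbs sweep for the distribution on one-wall configurations of $Q_j$ given by $\varphi(k)\propto e^{\ell(J_k)}$, where $J_k$ is the set of sites between the bond $k$ and the change point.

For $k\le k'\le k''$, we have $\min(\varphi(k),\varphi(k''))\le\tau(C_j)\varphi(k')$, by comparing $k'$ with the endpoint lying beyond it as seen from the change point. The Cauchy–Schwarz inequality along the interval and (3.6) give $\operatorname{Ent}f\lesssim\tau(C_j)\mathscr E(\sqrt f)$ for $\varphi$. By Lemma 5, we can choose $m_j$ so that this sweep comes within $n^{-3}$ of $\varphi$ from every initial position.

With common uniforms, the sweep preserves the order of positions. Its two extreme trajectories thus end at mean distance $\lesssim n^{-3}$, and all its trajectories coalesce, simultaneously for all $j$, with probability tending to one. Hence $z^{(m)}$ equals, with probability $1-o(1)$, a function of the uniforms alone. The argument applies equally to the sampler started from $g$, with the same function, and (ii) follows. □

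**Lemma 9.** *Fix $u\in(\gamma,\kappa_z)$ and $\eta>0$. There are a starting path in $\mathscr S$ and a number $M=n^{1-u+o(1)}$ such that, uniformly in $m\le n^{u-\eta}$,*

$$P\big(N(z^{(m)})\ge N(x)+M\big)\to1\qquad\text{and}\qquad\mathbb EN(z^{(m)})\ge N(x)+M.$$

**Proof.** In a given block, add up the $\ell_i$'s from the left until the sum exceeds $u\log n$. If the observations came from the opposite state, this would occur within $r$ steps and with overshoot $o(\log n)$, with probability tending to one. By a change of measure, it occurs within $r$ steps with probability at least $n^{-u-o(1)}$ under the true state.

The blocks being independent, we may assume that there are $M$ intervals $J$ with $|J|\le r$ and $e^{\ell(J)}\ge n^u$. They can be taken in pairwise non-adjacent blocks, none at the end of its segment. Let $z^{(0)}$ be $x$ flipped on these intervals. Since $u>\gamma$, it belongs to $\mathscr S$.

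On such a $J$, run an auxiliary process with the same uniforms, starting wholly wrong and treating the outside as correct. A site copies its neighbours if they agree, and is otherwise made wrong with odds $e^{\ell_i-1/r^2}$. As long as $z$ has no birth in $J$, the wrong sites of this process are wrong in $z$.

These sites form an interval $J'$. Until $J'$ is a singleton, the process is the Gibbs sweep for the distribution $\varphi(J')\propto e^{\ell(J')-|J'|/r^2}$ on the nonempty subintervals of $J$. By invariance, that sweep is at a singleton after any given update with probability at most $\varphi(\text{singletons})/\varphi(J)\lesssim n^{-u}$. Thus $J$ has no wrong site at time $m$ with probability $\lesssim mn^{-u}+m\varepsilon^2$, which tends to zero.

Now define the good blocks with $t=n^{u'}$, where $u<u'<\kappa_z$. There are $o(M)$ bad blocks, and every good block is sealed at time $0$. By Lemma 7, we can choose at time $m$ a correct site in each good block. We also choose a wrong site in each $J$ which still has one. Counting the alternations along these sites gives, with probability $1-O(n^{-3})$,

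$$N(z^{(m)})\ge N(x)+2\,\#\{J\text{ containing a wrong site}\}-o(M).$$

Both claims follow. □

**Proof of Theorem 1.** (i) For $\gamma\le1/2$, the upper bound follows from (4.3) and Pinsker's inequality. For $\gamma>1/2$, it is Lemma 8(ii) with $u$ close to $1$. For the lower bound, take $u$ close to $\kappa_z$ in Lemma 9. Then $M$ exceeds $1+n\varepsilon^2$ by a power of $n$, so the event $\{N\ge N(x)+M\}$ has posterior probability tending to zero, by (3.8).

(ii) For $\gamma\le1/3$, the upper bound follows from (i) and (1.1). For $\gamma>1/3$, take $u<2\gamma$ slightly above $(1+\gamma)/2$ in Lemma 8(i). By (3.8), Lemma 3, the first bound in (4.2) and Pinsker's inequality,

$$D_\theta(m+1)\lesssim\frac{1+n^{1-u}+n\varepsilon^2}{\sqrt s},$$

and the right side is polynomially small.

For the lower bound, (2.2) gives, for typical $z$,

$$\Big|\mathbb E^\pi[p\mid y,z]-\frac{N(z)}{2n_0(x)}\Big|\lesssim\varepsilon^2+\frac1n,\qquad\operatorname{Var}^\pi(p\mid y,z)\lesssim\frac s{n^2}. \tag{5.1}$$

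Take $u$ slightly below $\kappa_\theta$ in Lemma 9, so that $M$ exceeds $\sqrt s+n\varepsilon^2$ by a power of $n$. The event $\{2n_0(x)p>N(x)+M/2\}$ then has probability tending to one under the sampler and to zero under the posterior.

(iii) By (5.1) and (3.8), the bias equals $(\mathbb EN(z^{(m-1)})-N(x))/2n_0(x)$, up to an error $\lesssim n^{-\kappa_z}$. We apply Lemma 8(i) with an exponent slightly below $u$, and Lemma 9 with an exponent slightly above $u$.

(iv) With exact draws, $H_m\le K_m\le\delta_n(1+H_{m-1})$ by Lemma 6. Both divergences are therefore at most $2\delta_n+n\delta_n^m$. □

The upper bounds with exponents below one cannot be extended to all starting paths.

**Proposition 10.** *Assume (2.1), and fix $0<\gamma<1$ and $\eta>0$. Let $z^{(0)}$ equal $1$ on the first half of the sites and $0$ on the second. With probability tending to one, the distribution of $\theta^{(m)}$ is at distance at least $1-\eta$ from the posterior for all $1\le m\le n^{1-\eta}$.*

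**Proof.** As long as there is a single wall, located in $[n/4,3n/4]$, (2.2) gives $p,q\le r/n$ outside a negligible event. A sweep then contains a birth with probability $\lesssim1/n$. The wall moves left by at most one site per sweep and, by (3.1), right by $\lesssim1$ sites on average. This situation therefore persists for $n^{1-\eta}$ sweeps with probability tending to one. Under the posterior, $p\gtrsim\varepsilon$ by Lemma 3. □

## 6. Conclusion

For a slowly switching two-state chain with known emissions, avoiding the forward–backward recursions costs a power of $n$ in the number of iterations, even when the data follow the model and the starting path is nearly correct. Theorem 1 identifies this power. It also shows how far a bound on $\theta^{(m)}$ obtained from the duality principle can be improved for such starting paths: the exponent is already optimal for $\gamma\le1/3$, and can otherwise be lowered by exactly $\min(3\gamma-1,1-\gamma)/2$. We have not treated unknown emission parameters or more than two states, and for arbitrary starting paths we have only the lower bound of Proposition 10.

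## References

Anshu, A., I. Arad and T. Vidick (2016), Simple proof of the detectability lemma and spectral gap amplification, *Phys. Rev. B* **93**, 205142.

Berger, N., C. Kenyon, E. Mossel and Y. Peres (2005), Glauber dynamics on trees and hyperbolic graphs, *Probab. Theory Related Fields* **131**, 311–340.

Caputo, P. and D. Parisi (2021), Block factorization of the relative entropy via spatial mixing, *Comm. Math. Phys.* **388**, 793–818.

Chib, S. (1996), Calculating posterior distributions and modal estimates in Markov mixture models, *J. Econometrics* **75**, 79–97.

Diaconis, P. and L. Saloff-Coste (1996), Logarithmic Sobolev inequalities for finite Markov chains, *Ann. Appl. Probab.* **6**, 695–750.

Diebolt, J. and C.P. Robert (1994), Estimation of finite mixture distributions through Bayesian sampling, *J. Roy. Statist. Soc. Ser. B* **56**, 363–375.

Fearnhead, P. (2011), MCMC for state-space models, in: *Handbook of Markov Chain Monte Carlo* (Chapman & Hall/CRC, Boca Raton, FL).

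Fisher, D.S., P. Le Doussal and C. Monthus (2001), Nonequilibrium dynamics of random field Ising spin chains: exact results via real space renormalization group, *Phys. Rev. E* **64**, 066107.

Holley, R. and D. Stroock (1987), Logarithmic Sobolev inequalities and stochastic Ising models, *J. Statist. Phys.* **46**, 1159–1194.

Kaddouri, I. and M. Ndaoud (2026), Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models, arXiv:2610.09123.

Qin, Q., N. Ju and G. Wang (2023), Spectral gap bounds for reversible hybrid Gibbs chains, arXiv:2312.12782.

Robert, C.P., G. Celeux and J. Diebolt (1993), Bayesian estimation of hidden Markov chains: A stochastic implementation, *Statist. Probab. Lett.* **16**, 77–83.

Roberts, G.O. and J.S. Rosenthal (2001), Markov chains and de-initializing processes, *Scand. J. Statist.* **28**, 489–504.

Scott, S.L. (2002), Bayesian methods for hidden Markov models: recursive computing in the 21st century, *J. Amer. Statist. Assoc.* **97**, 337–351.
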